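# Exact Fairness under Risk Measures: When Is Marginal Fairness the Right Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A premium is marginally fair, in the sense of Huang and Pesenti, if its derivative along a perturbation of a protected attribute vanishes. We call it *exactly fair* if it does not move at all under perturbations up to a given size. We ask whether the closest exactly fair generalized distortion risk measure tends to the closest marginally fair one as that size shrinks. The answer depends on the distribution of the smallest claims. If the perturbation moves the probability of no claim, we show that the attainable premiums, as functions of the perturbation, form a fractional Sobolev space. Exact fairness is then achievable at every premium level, and its limit is marginal fairness of an explicit order $k$, with a sharp rate away from thresholds. For Tweedie losses with power $\xi\in(1,2)$, $k$ is the number of integers $j\ge1$ with $\xi>4j/(2j+1)$. Thus marginal fairness is the right limit precisely when $4/3<\xi\le 8/5$. For gamma losses ($\xi=2$) and a binary attribute, every exactly fair premium is zero. For exponential losses we also find the exact order of the cost of approximate fairness.

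**Key words.** Fairness, distortion risk measures, sensitivity, Tweedie model, Abel integral equation

## 1. Introduction

Insurers may often use a protected attribute to model claims but not to set premiums. Huang and Pesenti [6] formalize this restriction for generalized distortion risk measures. They perturb the attribute by an amount $\delta$ and call a premium marginally fair if its derivative at $\delta=0$ vanishes. The insurer then uses the marginally fair weight function closest in $L^2$ to its own.

The derivative stands in for a more tangible requirement: a small shift in the protected attribute should leave the premium unchanged. This requirement amounts to a continuum of linear constraints on the weight, and prompts a first question: *Can a nonzero premium be exactly invariant under all sufficiently small perturbations?*

If it can, the insurer can choose the closest weight that is invariant for $0\le\delta\le\eta$. One might expect this weight to approach the marginally fair one as $\eta\downarrow0$. On the other hand, a constant premium has vanishing derivatives of every order, however small $\eta$ is. Hence our second question: *Which of these constraints survive as $\eta\downarrow0$, and when is marginal fairness the only survivor?*

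Our contributions are the following.

i) *A description of all attainable premiums.* Suppose the perturbation moves the no-claim probability, and a claim in $(0,y]$ has probability of order $y^\alpha$. Under regularity conditions, the premiums generated by square-integrable weights, as functions of $\delta$, are exactly the Sobolev space $H^{1+1/\alpha}$ (Theorem 3.2).

ii) *The limit of exact fairness.* The surviving constraints are those on the derivatives of order $j<1/\alpha+1/2$ (Theorem 4.1). Proposition 4.2 gives the rate of convergence. In the Tweedie model the number of constraints increases at the powers $4/3,\ 8/5,\ 12/7,\dots$ (Corollary 4.3).

iii) *An impossibility result for continuous losses.* In gamma and lognormal models with a binary attribute, exact fairness forces a zero premium (Theorem 5.2). For exponential losses with ratio of group means $A>1$, holding a nonzero premium fixed to within $\varepsilon$ requires a change of weight of order $(\log(1/\varepsilon))^{1/(A-1)}$ (Theorem 5.3).

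### 1.1. Related works

The closest works are [6] and Miao and Pesenti [10]. The latter keeps the distortion and changes the pricing measure. Both impose first-order conditions, building on the differential sensitivities of [11, 12]. Second derivatives of quantiles for continuous losses appear in [4]. Discrimination-free pricing [9] instead averages the best-estimate price over a fixed law of the protected attribute, and so is not a risk measure applied to the loss given the permitted covariates. We know of no earlier study of exact invariance in the framework of [6], or of its limit.

Our analytical tools are classical. The reduction of an Abel equation to a Volterra equation of the second kind is treated in [1, 3]. Theorem 4.1 parallels the theorem of Tutubalin and Freidlin [13], extended by Levinson and McKean [8]: under a lower bound on its spectral density, the germ field of a stationary Gaussian process is generated by the derivatives that exist. Theorem 5.3 uses Müntz–Legendre functions [2]. What is new is the identification of this structure in perturbed loss distributions, and its consequences for fair pricing.

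### 1.2. Road map

Section 2 defines exact fairness. Section 3 shows how to achieve it, and Section 4 determines its limit. Section 5 treats continuous losses, and Section 6 concludes. Appendix A gives details on the examples, Appendix B contains auxiliary results, and Appendix C contains the proofs.

## 2. Exact fairness

### 2.1. Premium profiles

Let $Y\ge0$ be a square-integrable loss, $D$ a protected attribute, and $\mathbf X$ the non-protected covariates. Throughout, we condition on $\mathbf X=\mathbf x$. Let $Y_\delta$ be the loss after $D$ is perturbed, with conditional distribution function $F_\delta$ and quantile function $Q_\delta$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2:=L^2(0,1)$. A weight $\ell\in L^2$ defines a generalized distortion risk measure $\rho_\ell$ [6, 14]. Its *premium profile* is
$$R_\ell(\delta):=\rho_\ell(Y_\delta\mid \mathbf X=\mathbf x)=\int_0^1Q_\delta(u)\,\ell(u)\,du .$$

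As in [6], weights may be signed and may depend on $\mathbf x$. Our setting differs from [6] in two respects. We do not let the weight depend on the value of $D$, so that $\rho_\ell$ is law invariant. We also retain the randomness of $Y$ given $(D,\mathbf X)$, since it produces the no-claim probability.

The empirical study in [6] fits a Tweedie regression, which gives our main example.

**Example 2.1 (Tweedie losses).** Fix a power $\xi\in(1,2)$ and a dispersion $\phi>0$. The Tweedie law $\mathrm{Tw}(\cdot\,;\mu)$ with mean $\mu$ is that of a Poisson($\lambda$) sum of gamma variables with shape $\alpha$ and rate $\theta$, where [7]
$$\lambda=\frac{\mu^{2-\xi}}{\phi(2-\xi)},\qquad \alpha=\frac{2-\xi}{\xi-1},\qquad \theta=\frac{\mu^{1-\xi}}{\phi(\xi-1)} .$$
For $\delta$ near $0$, consider
$$F_\delta(y)=\mathbb E\big[w_\delta\,\mathrm{Tw}(y;\mu_\delta)\big],\qquad \mathbb E[w_\delta]=1. \tag{2.1}$$
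Here $w_\delta,\mu_\delta>0$ are random and smooth in $\delta$. They, their reciprocals, and each of their derivatives are bounded by deterministic constants.

This covers a log link with a bounded attribute under the perturbation $D(1+\delta)$, with $w_\delta=1$. It also covers a categorical attribute under the perturbation of [6, Section 4.3]. There $w_\delta$ is the ratio of perturbed to unperturbed conditional class probabilities, continued smoothly to $\delta<0$.

### 2.2. Fairness for finite perturbations

**Definition 2.2 (Exact and higher-order fairness).** A weight $\ell$ is *exactly fair up to* $\eta>0$ if $R_\ell$ is constant on $[0,\eta]$. It is *marginally fair of order* $k$ if $R_\ell^{(j)}(0)=0$ for $1\le j\le k$. We denote these sets of weights by $\mathcal N_\eta$ and $\mathcal M_k$, with $\mathcal M_0=L^2$.

Order one is the criterion of [6]. For a reference weight $\gamma\in L^2$, the finite counterpart of problem (P) in [6] is
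$$\gamma_\eta:=\operatorname*{arg\,min}_{\ell\in\mathcal N_\eta}\ \|\gamma-\ell\| . \tag{P$_\eta$}$$
Since $\mathcal N_\eta$ is a closed subspace, $\gamma_\eta$ exists and is unique.

## 3. Achieving exact fairness

We first consider losses whose no-claim probability responds to the perturbation.

**Assumption 3.1 (Moving atom).** There are $\alpha>0$ and an open interval $\mathcal I\ni0$ such that the following hold, locally uniformly in $\delta\in\mathcal I$.

i) The function $a(\delta):=F_\delta(0)\in(0,1)$ is smooth, and $a'\neq0$.

ii) $F_\delta(y)$ is smooth on $\mathcal I\times(0,\infty)$, with $f_\delta:=\partial_yF_\delta>0$. For small $y>0$,
$$F_\delta(y)=a(\delta)+y^\alpha B(\delta,y^\alpha,y),$$
where $B$ is smooth near $\mathcal I\times\{(0,0)\}$ and $B(\delta,0,0)>0$.

iii) For all $i+j\ge1$ and $n\ge1$ there is $C$ such that, for $y\ge1$,
$$|\partial_\delta^i\partial_y^jF_\delta(y)|\le Cy^Cf_\delta(y),\qquad 1-F_\delta(y)\le Cy^{-n}.$$

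Under this assumption we put $u_0:=a(0)$ and
$$\nu:=\frac1\alpha,\qquad s:=1+\nu,\qquad k:=\max\{j\in\mathbb Z: j<s-\tfrac12\},\qquad h:=s-\tfrac12-k\in(0,1].$$
For a compact interval $J$, the Sobolev space $H^s(J)$ consists of the restrictions of elements of $H^s(\mathbb R)$, with the quotient norm. All intervals are nondegenerate.

**Theorem 3.2 (Attainable profiles).** *Let Assumption 3.1 hold, and let $J,J'\subset\mathcal I$ be compact intervals with $J$ in the interior of $J'$. Then $T\ell:=R_\ell|_J$ defines a bounded map of $L^2$ onto $H^s(J)$.*

*Moreover, for every $\gamma\in L^2$ and $\pi\in H^s(J)$ there is $\ell\in L^2$ with*
$$R_\ell=\pi\ \text{ on }J,\qquad \ell=\gamma\ \text{ outside }a(J'),\qquad \int_0^1\ell=\int_0^1\gamma .$$

Taking $\pi$ constant answers our first question. Any premium level can be made exactly fair. The weight needs to change only near the levels swept by the no-claim probability, so the insurer keeps its treatment of large losses. Cash additivity is also preserved.

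## 4. The limit of small perturbations

### 4.1. The limiting decision rule

For $u\ne u_0$, let $q_j(u):=\partial_\delta^jQ_\delta(u)|_{\delta=0}$.

**Theorem 4.1 (Limit of exact fairness).** *Let Assumption 3.1 hold. Then $q_1,\dots,q_k$ are linearly independent elements of $L^2$, and $R^{(j)}_\ell(0)=\langle\ell,q_j\rangle$ for all $\ell\in L^2$ and $1\le j\le k$. For every $\gamma\in L^2$, as $\eta\downarrow0$,*
$$\gamma_\eta\ \longrightarrow\ \gamma^{(k)}:=\gamma-\sum_{i,j=1}^k(\mathbf G^{-1})_{ij}\,R_\gamma^{(i)}(0)\,q_j\qquad\text{in }L^2, \tag{4.1}$$
*where $\mathbf G_{ij}=\langle q_i,q_j\rangle$. The limit is the weight in $\mathcal M_k$ closest to $\gamma$.*

The premiums converge as well, by the Cauchy–Schwarz inequality. There are three regimes.

- If $k=0$, the adjustment vanishes in the limit, and not even the first-order constraint survives.
- If $k=1$, the limit is the closest marginally fair weight,
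$$\gamma^{(1)}=\gamma-\frac{R_\gamma'(0)}{\|q_1\|^2}\,q_1 .$$
This is the correction of [6, Section 4.1], with the quantile sensitivity $q_1$ in place of the pathwise sensitivity of the loss.
- If $k\ge2$, then $\gamma^{(1)}-\gamma^{(k)}$ is the projection of $\gamma$ onto a space of dimension $k-1$. The limit therefore equals $\gamma^{(1)}$ only for $\gamma$ in a subspace of codimension $k-1$.

**Proposition 4.2 (Rate).** *Let Assumption 3.1 hold with $h<1$. If $\gamma\in L^2$ is bounded near $u_0$, then*
$$\|\gamma_\eta-\gamma^{(k)}\|=O\big(\eta^{\min(h,1-h)}\big).$$
*There is a bounded $\gamma$ for which a lower bound of the same order holds.*

### 4.2. Tweedie losses

**Corollary 4.3 (Tweedie thresholds).** *In model (2.1), suppose $a'(0)\ne0$. Then Assumption 3.1 holds with $s=1/(2-\xi)$, and*
$$k=\#\Big\{j\ge1:\ \xi>\frac{4j}{2j+1}\Big\}.$$
*In particular, $\gamma_\eta$ tends to the closest marginally fair weight for every $\gamma$ if and only if $4/3<\xi\le8/5$.*

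| Power $\xi$ | $(1,\frac43]$ | $(\frac43,\frac85]$ | $(\frac85,\frac{12}7]$ | $(\frac{12}7,\frac{16}9]$ | $\xi\uparrow2$ |
|---|---|---|---|---|---|
| Order $k$ | $0$ | $1$ | $2$ | $3$ | $k\to\infty$ |

For a binary attribute, $a'(0)\ne0$ holds whenever the two group means differ and the perturbation changes the group proportions to first order. At $\xi=3/2$, marginal fairness is the right limit, and the rate is $\sqrt\eta$. Above $8/5$ it fails even for the pure premium.

**Example 4.4 (Expected value).** Let $D$ be binary with distinct group means, let $\xi\in(8/5,2)$, and let $\gamma\equiv1$. Then $\lim_{\eta\downarrow0}\gamma_\eta\ne\gamma^{(1)}$ for all but at most one value of $\mathbb P(D=1\mid\mathbf X=\mathbf x)\in(0,1)$.

Contract design also affects the answer.

**Example 4.5 (Deductibles).** Let $Y_\delta=(Y^*_\delta-d)_+$ with $d>0$, where $Y^*_\delta$ follows (2.1) or the analogous gamma mixture. If $a'(0)\ne0$, then Assumption 3.1 holds with $\alpha=1$. Thus any positive deductible makes marginal fairness the right limit, whatever the power $\xi$.

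## 5. Continuous losses

At $\xi=2$ the Tweedie law is a gamma law and the atom disappears. Let $D$ be binary and $Y=\mu(\mathbf X)A^DZ$, where $A>1$ and $Z>0$ is independent of $(D,\mathbf X)$. The two group distribution functions satisfy $G_1(y)=G_0(y/A)$. In this section we index $F$, $Q$ and $R_\ell$ by the proportion $p$ of group 1, so that
$$F_p=(1-p)G_0+pG_1,\qquad 0\le p\le1 .$$

**Assumption 5.1 (Analytic severity).** $G_0$ and $G_1$ have finite second moments and positive densities $g_0,g_1$ on $(0,\infty)$. There are a constant $C$ and a function $0<m(y)\le y$ such that, for every $y>0$, each $g_i$ extends holomorphically to the disc $|z-y|<m(y)$, and
$$|g_i(z)|\le Cg_i(y)\ \text{ on this disc},\qquad G_0(y)-G_1(y)\le Cm(y)\big(g_0(y)+g_1(y)\big).$$

Gamma losses satisfy this with $m(y)=\min(1,y/2)$, and lognormal losses with $m(y)=y/(2+|\log y|)$. In both cases the last inequality follows from $G_0-G_1\le\min(G_0,1-G_1)$ and the usual Mills ratio bounds.

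**Theorem 5.2 (Collapse of the premium).** *Let Assumption 5.1 hold and let $\ell\in L^2$. Suppose $R_\ell$ is constant on an interval or, more generally, that all its derivatives vanish at one point of $(0,1)$. Then $R_\ell\equiv0$ on $[0,1]$.*

The theorem also shows why marginally fair weights must depend on $\mathbf x$. In this model, policyholders differ only through a scale factor and the proportion $p$. Suppose their proportions fill an interval, and one weight is marginally fair for all of them under perturbations that move $p$ to first order. Then all their premiums are zero.

A small tolerance avoids the collapse. For exponential losses we can determine its cost.

**Theorem 5.3 (Cost of approximate fairness).** *Let $Z$ be exponential and let $J\subset(0,1)$ be a compact interval. The only weight whose profile is constant on $J$ is $\ell=0$. For every $\gamma\in L^2$ and every premium level $\pi\ne0$, as $\varepsilon\downarrow0$,*
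$$\inf\Big\{\|\gamma-\ell\|:\ \sup_{p\in J}|R_\ell(p)-\pi|\le\varepsilon\Big\}\ \asymp\ \Big(\log\frac1\varepsilon\Big)^{1/(A-1)} .$$

Here $\asymp$ means equality up to constant factors independent of $\varepsilon$. The exponent does not depend on $J$, and it grows as the two groups become more alike.

## 6. Conclusions

Whether marginal fairness is the limit of exact fairness is decided by the smallest claims. It is the limit for Tweedie powers in $(4/3,8/5]$, and for every power once there is a deductible. For smaller powers no constraint survives. For larger powers higher derivatives survive, and (4.1) gives the rule that replaces it. For gamma losses with a binary attribute, no nonzero premium is exactly fair.

Our results concern one perturbation at a time and allow signed weights. They do not cover an atom with $a'(0)=0$, and Proposition 4.2 gives no rate at the thresholds $h=1$. Exact fairness for several attributes at once remains open, since their corrections compete for the same quantile levels.

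## Appendix A. Additional details on examples

Here and below, $C$ and $c$ denote positive constants that may change from line to line.

**Example 2.1.** We verify Assumption 3.1 near $\delta=0$ when $a'(0)\ne0$. Part i) is immediate. The number $\kappa:=\lambda\theta^\alpha$ does not depend on $\mu$, so
$$f_\delta(y)=b(y)\,\mathbb E\big[w_\delta e^{-\lambda_\delta-\theta_\delta y}\big],\qquad b=\sum_{n\ge1}b_n,\qquad b_n(y)=\frac{\kappa^ny^{n\alpha-1}}{n!\,\Gamma(n\alpha)} .$$
Expanding $e^{-\theta_\delta y}$ and integrating termwise gives ii), with $B$ entire in its last two arguments.

Let $y\ge1$. We have $b_{n+1}/b_n\le Cy^\alpha n^{-1-\alpha}$, which is at most $1/2$ once $n\ge n_0:=\lceil Cy^{\alpha/(1+\alpha)}\rceil$. Hence $\sum_n n^jb_n\le C_jn_0^jb$, and
$$|b^{(j)}(y)|\le C_jy^{-j/(1+\alpha)}b(y).$$
In particular $b'/b\to0$. It follows that
$$|\partial_\delta^i\partial_y^jf_\delta(y)|\le Cy^if_\delta(y),\qquad f_\delta(z)\le Cf_\delta(y)e^{-c(z-y)}\quad(z\ge y\ge1).$$
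These bounds, together with $1-F_\delta(y)=\int_y^\infty f_\delta$, give iii).

**Example 4.4.** The spaces $\mathcal M_j$ are unchanged by smooth reparametrization. We may therefore take $\delta=p-p_0$, where $p$ is the proportion of group 1. The mean is affine and nonconstant in $p$, so $\langle1,q_1\rangle\ne0$ and $\langle1,q_2\rangle=0$. Thus $\gamma^{(1)}\in\mathcal M_2$ only if $\langle q_1,q_2\rangle=0$.

Let $G_i$ be the group distribution functions and $g_i$ their densities on $(0,\infty)$. Then
$$\mathcal E(p):=\|\partial_pQ_p\|^2=\int_0^\infty\frac{(G_0-G_1)^2}{(1-p)g_0+pg_1}\,dy$$
is finite by Theorem 4.1, and strictly convex. Since $k\ge2$, the curve $p\mapsto\partial_pQ_p$ is weakly differentiable in $L^2$. Its difference quotients are bounded by the uniform boundedness principle. Hence $\mathcal E'(p_0)=2\langle q_1,q_2\rangle$, which vanishes for at most one $p_0$.

**Example 4.5.** Here $F_\delta(y)=\mathbb P(Y_\delta^*\le y+d)$ is smooth up to $y=0$, with positive density. So ii) holds with $\alpha=1$. Part iii) follows as for Example 2.1, with $b$ a power of $y$ in the gamma case.

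## Appendix B. Auxiliary results

We use these standard facts about Sobolev spaces on an interval. They are preserved by smooth changes of variable and by multiplication by smooth functions. The space $H^s(J)$ embeds in $C^k(J)$, and in $C^{k,h}(J)$ if $h<1$.

**Lemma B.1.** *Let Assumption 3.1 hold, and let $\delta$ range over a compact subinterval of $\mathcal I$.*

*i) For small $r=u-a(\delta)>0$ and all $j\ge0$,*
$$\partial_\delta^jQ_\delta(u)=r^{\nu-j}\,\Psi_j(\delta,r,r^\nu),$$
*where $\Psi_j$ is smooth, $\Psi_0(\delta,0,0)>0$, and*
$$\Psi_j(\delta,0,0)=\nu(\nu-1)\cdots(\nu-j+1)\,(-a'(\delta))^j\,\Psi_0(\delta,0,0).$$

*ii) $Q_\delta(u)$ is smooth on $\{u>a(\delta)\}$. For each $j\ge0$ and $\epsilon>0$, there is $C$ such that $|\partial_\delta^jQ_\delta(u)|\le C(1-u)^{-1/4}$ whenever $u\ge a(\delta)+\epsilon$.*

*Proof.* i) With $y^\alpha=r\omega$, the equation $F_\delta(y)=u$ reads
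$$\omega\, B(\delta,r\omega,r^\nu\omega^\nu)=1 .$$
Treat $r$ and $r^\nu$ as independent variables. The implicit function theorem gives a smooth solution $\omega$, equal to $1/B(\delta,0,0)$ when both vanish. Set $\Psi_0=\omega^\nu$. At fixed $u$, differentiation in $\delta$ acts as $\partial_\delta-a'\partial_r$. The operator $r\partial_r$ maps smooth functions of $(\delta,r,r^\nu)$ to functions of the same kind that vanish at $r=0$. The claim follows by induction.

ii) Smoothness follows from $f_\delta>0$. Starting from $\partial_\delta Q=-\partial_\delta F/f$, induction shows that for $j\ge1$, $\partial_\delta^jQ$ is a polynomial in the ratios $\partial_\delta^i\partial_y^lF/f$ with $i+l\ge1$, evaluated at $y=Q$. If $u\ge a(\delta)+\epsilon$, then $Q$ is bounded away from zero. Assumption 3.1 iii) therefore gives $|\partial_\delta^jQ|\le C(1+Q)^C$. It also gives $Q_\delta(u)\le C_n(1-u)^{-1/n}$ for every $n$. ∎

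Let $I^\beta\varphi(t):=\Gamma(\beta)^{-1}\int_0^t(t-\tau)^{\beta-1}\varphi(\tau)\,d\tau$ be the Riemann–Liouville integral. These operators are injective and satisfy $I^\beta I^{\beta'}=I^{\beta+\beta'}$. The next lemma is the classical reduction [1, 3], in the form we need.

**Lemma B.2.** *Let $s>1$, $\sigma>0$ and $0<t_1<t_2<L$. Let $e(\tau,r)$ be smooth for $\tau\ge0$, $r>0$, $\tau+r\le L$, with $|\partial_r^je|\le C_jr^{s-1+\sigma-j}$ for all $j\ge0$. Put*
$$E\varphi(t):=\int_0^te(\tau,t-\tau)\varphi(\tau)\,d\tau .$$
*Then $I^s+E$ maps $L^2(0,L)$ boundedly onto $H^s([t_1,t_2])$, and every smooth function has a bounded preimage.*

*Proof.* Let $n=\lfloor s\rfloor+1$ and $\beta=n-s$.

First suppose $E=0$. The operator $\varphi\mapsto \mathrm e^{-t}I^s(\mathrm e^t\varphi)$ is a convolution with Fourier multiplier $(1+i\omega)^{-s}$. This multiplier is an isomorphism of $L^2(\mathbb R)$ onto $H^s(\mathbb R)$, which gives boundedness. Its inverse $(1+i\omega)^n(1+i\omega)^{-\beta}$ is a differential operator composed with a convolution whose kernel is supported in $[0,\infty)$. The inverse therefore preserves support in $[0,\infty)$.

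Given $\pi\in H^s([t_1,t_2])$, extend it to $\tilde\pi\in H^s(\mathbb R)$ supported in $(0,L)$. Apply the inverse to $\mathrm e^{-t}\tilde\pi$ and multiply by $\mathrm e^t$. The result is a preimage of $\pi$, and it is bounded on $(0,L)$ if $\tilde\pi$ is smooth.

In general, $I^\beta E$ has the kernel $M(\tau,t-\tau)$, where
$$M(\tau,r)=\frac{r^\beta}{\Gamma(\beta)}\int_0^1(1-w)^{\beta-1}e(\tau,rw)\,dw,\qquad |\partial_r^jM|\le Cr^{n-1+\sigma-j}.$$
The derivatives of $M$ of order below $n$ vanish at $r=0$. Hence $I^\beta E=I^nV$, where $V$ is the Volterra operator with kernel $\partial_r^nM=O(r^{\sigma-1})$. Injectivity of $I^\beta$ gives
$$I^s+E=I^s(1+V).$$
Since $|V\varphi|\le CI^\sigma|\varphi|$, we have $\|V^j\|\le C^jL^{j\sigma}/\Gamma(j\sigma+1)$ on both $L^2$ and $L^\infty$. So $1+V$ is invertible on both spaces, and the first case applies. ∎

## Appendix C. Proofs

**Proof of Theorem 3.2.** Write $a(J')=[a_-,a_+]$ and $L=a_+-a_-$. Use $t=a_+-a(\delta)$ as the parameter, with inverse $\delta(t)$. Then $J$ corresponds to an interval $[t_1,t_2]\subset(0,L)$.

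Put $\varphi(\tau)=\ell(a_+-\tau)$ and $K(t,r)=Q_{\delta(t)}(a(\delta(t))+r)$. Since $Q_\delta$ vanishes on $(0,a(\delta)]$,
$$R_\ell(\delta(t))=\int_0^tK(t,t-\tau)\varphi(\tau)\,d\tau+\int_{a_+}^1Q_{\delta(t)}(u)\ell(u)\,du . \tag{C.1}$$
In the second integral $u-a(\delta(t))\ge t_1$. By Lemma B.1 ii), this term maps $L^2$ boundedly into $C^n([t_1,t_2])$ for every $n$.

For the first integral, set
$$\vartheta(t)=\Gamma(s)\Psi_0(\delta(t),0,0)>0,\qquad e(\tau,r)=\frac{K(\tau+r,r)}{\vartheta(\tau+r)}-\frac{r^\nu}{\Gamma(s)} .$$
By Lemma B.1, $e$ is smooth for $r>0$. For small $r$ it equals $r^\nu\,\Xi(\tau,r,r^\nu)$, with $\Xi$ smooth and $\Xi(\tau,0,0)=0$. Functions of this form are preserved by $r\partial_r$ and are $O(r^{\nu+\sigma})$, where $\sigma=\min(1,\nu)$. So Lemma B.2 applies, and the first term of (C.1) equals $\vartheta\cdot(I^s+E)\varphi$.

Consequently $T$ is bounded, and the weights supported in $a(J')$ already map onto $H^s(J)$. Smooth profiles are attained by bounded weights.

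For the last assertion, add to $\gamma$ a weight supported in $a(J')$ with profile $\pi-R_\gamma$ on $J$. Then restore the integral by adding a constant on $[a_-,\min a(J))$, where $Q_\delta$ vanishes for all $\delta\in J$. ∎

**Proof of Theorem 4.1.** Take $J=[-\delta_0,\delta_0]\subset\mathcal I$ and $\eta\le\delta_0$. For $1\le j\le k$, the functional $\ell\mapsto R_\ell^{(j)}(0)$ is bounded on $L^2$, by Theorem 3.2 and the Sobolev embedding. By Lemma B.1 ii), it equals $\int\ell q_j$ whenever $\ell$ vanishes near $u_0$. Its Riesz representative is therefore $q_j$. The $q_j$ are linearly independent because every polynomial is a profile.

The spaces $\mathcal N_\eta$ increase as $\eta\downarrow0$, and they lie in $\mathcal M_k=\{q_1,\dots,q_k\}^\perp$. We show that their union is dense in $\mathcal M_k$.

Let $\psi$ be orthogonal to every $\mathcal N_\eta$. Then $\psi\perp\ker T$. As $T$ is onto, the open mapping theorem gives a bounded functional $S$ on $H^s(J)$ with $\langle\psi,\ell\rangle=S(T\ell)$. Composing with restriction, we regard $S$ as an element of $H^{-s}(\mathbb R)$.

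By Theorem 3.2, any test function that is constant near $0$ is, on $J$, the profile of a weight in some $\mathcal N_\eta$. So $S$ annihilates it. Hence $S$ is supported at $0$, and it has the form
$$S(\pi)=\sum_{j=1}^nc_j\pi^{(j)}(0).$$
Its Fourier transform is a polynomial that is square integrable against $(1+\omega^2)^{-s}d\omega$. This forces $c_j=0$ for $j\ge s-1/2$. Thus $\psi\in\operatorname{span}\{q_1,\dots,q_k\}$, which proves density.

The projections onto $\mathcal N_\eta$ therefore converge strongly to the projection onto $\mathcal M_k$, which is given by (4.1). ∎

**Proof of Proposition 4.2.** Put $\ell=\gamma^{(k)}$ and keep $J$ as above. Since $\mathcal N_\eta\subset\mathcal M_k$, we have $\|\gamma_\eta-\ell\|=\operatorname{dist}(\ell,\mathcal N_\eta)$.

*Upper bound.* Let $h_0=\min(h,1/2)$. As $\nu-k=h-1/2$, Lemma B.1 and (4.1) give $|\ell(u)|\le C|u-u_0|^{h_0-1/2}$ near $u_0$.

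Choose $C_0$ such that $|a(\delta)-u_0|\le C_0\eta/2$ for $|\delta|\le2\eta$. Split $\ell=\ell_1+\ell_2$, where $\ell_1$ is the restriction of $\ell$ to $|u-u_0|\le C_0\eta$. Then $\|\ell_1\|\le C\eta^{h_0}$.

The profile $\pi:=T\ell_2$ is smooth on $[-2\eta,2\eta]$. On this interval, Lemma B.1 gives, for $i=1,2$,
$$|\pi^{(k+i)}|\le C\Big(1+\int_{C_0\eta}^1r^{h_0+h-1-i}\,dr\Big).$$
Hence
$$|\pi^{(k+i)}|\le C\big(1+\eta^{h_0+h-i}\big), \tag{C.2}$$
except possibly when $h=1/2$ and $i=1$. In that case $\nu=k$ is an integer, so $r^\nu\Psi_0(\delta,r,r^\nu)$ is smooth up to $r=0$. Then $\partial_\delta^{k+1}Q_\delta$ is bounded for small $r>0$, and (C.2) still holds.

Let $\Pi$ assign to a function its Taylor polynomial of degree $k$ at $0$. This operator is bounded on $H^s(J)$. Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[0,1]$. For $\eta\le1$, dilation by $\eta$ multiplies the $H^s(\mathbb R)$ norm by at most $\eta^{1/2-s}$. Since $s<k+2$, Taylor's formula and (C.2) yield
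$$\|\chi(\cdot/\eta)(1-\Pi)\pi\|_{H^s}\le C\eta^{1/2-s}\max_{i=1,2}\ \eta^{k+i}\sup_{|\delta|\le2\eta}|\pi^{(k+i)}(\delta)|\le C(\eta^{1-h}+\eta^{h_0}).$$

By Theorem 3.2 and the open mapping theorem, there is $\varphi\in L^2$ with
$$T\varphi=\chi(\cdot/\eta)(1-\Pi)T\ell_2+(1-\Pi)T\ell_1,\qquad\|\varphi\|\le C\eta^{\min(h,1-h)} .$$
On $[0,\eta]$ we have $T(\ell-\varphi)=\Pi T\ell$, which is constant because $\ell\in\mathcal M_k$. So $\ell-\varphi\in\mathcal N_\eta$.

*Lower bound.* The embedding in $C^{k,h}$, applied to $T(\ell-\gamma_\eta)$, gives
$$|R_\ell^{(k)}(\eta)-R_\ell^{(k)}(0)|\le C\eta^h\|\ell-\gamma_\eta\| . \tag{C.3}$$
If $h\ge1/2$, take a bounded $\gamma$ with profile $\delta^{k+1}$. Then $\ell=\gamma$, and (C.3) gives the lower bound $c\eta^{1-h}$.

If $h<1/2$, then $k\ge1$. The coefficient of $q_k$ in (4.1) is a nonzero continuous functional of $\gamma$, so it is nonzero for some bounded $\gamma$. The first step in the proof of Theorem 4.1 applies at $\delta=\eta$ as well, and gives
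$$R_\ell^{(k)}(\eta)-R_\ell^{(k)}(0)=\big\langle\ell,\ \partial_\delta^kQ_\delta|_{\delta=\eta}-q_k\big\rangle .$$
Levels at a fixed distance from $u_0$ contribute $O(\eta)=o(\eta^{2h})$.

Near $u_0$, substitute $u=u_0+\eta z$ and divide both factors by $\eta^{h-1/2}$. Put $\omega(z)=z^{h-1/2}\mathbf 1_{\{z>0\}}$ and $\tilde\omega(z)=\omega(z-a'(0))$. By Lemma B.1 i), the two factors converge in $L^2_{\rm loc}$ to nonzero multiples of $\omega$ and $\tilde\omega-\omega$. Their product is at most $Cz^{2h-2}$ in modulus for large $z$. After division by $\eta^{2h}$, the inner product thus tends to a nonzero multiple of
$$\int\omega(\tilde\omega-\omega)\,dz=-\frac12\int(\tilde\omega-\omega)^2dz<0 .$$
The equality holds because $\int_{-\infty}^N(\tilde\omega^2-\omega^2)\,dz\to0$ as $N\to\infty$. Now (C.3) gives the lower bound $c\eta^h$. ∎

**Proof of Corollary 4.3.** Appendix A verifies Assumption 3.1, and $s=1+1/\alpha=1/(2-\xi)$. The inequality $j<s-1/2$ is equivalent to $\xi>4j/(2j+1)$.

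If $k=0$, a weight with profile $\delta$ is its own limit and is not marginally fair. If $k\ge2$, a weight with profile $\delta^2$ is marginally fair but differs from its limit. If $k=1$, Theorem 4.1 gives the stated convergence. ∎

**Proof of Theorem 5.2.** Fix $p_0,u\in(0,1)$. Put $y=Q_{p_0}(u)$, $m=m(y)$ and $f=(1-p_0)g_0+p_0g_1$. By Cauchy's estimate there is $c\in(0,1)$, independent of $u$, such that $|f(z)-f(y)|\le f(y)/2$ for $|z-y|\le cm$. On the circle $|z-y|=cm$, we then have
$$|F_{p_0}(z)-u-f(y)(z-y)|\le\tfrac12\,cmf(y),\qquad |G_0(z)-G_1(z)|\le C_1mf(y),$$
where $C_1$ depends on $p_0$ but not on $u$.

By Rouché's theorem, for complex $p$ with $|p-p_0|<c/(2C_1)$, the equation $F_p(z)=u$ has exactly one root inside the circle. This root is holomorphic in $p$ and has modulus at most $2Q_{p_0}(u)$. For real $p\in(0,1)$ it is real by uniqueness, so it equals $Q_p(u)$. Integrating against $\ell$ shows that $R_\ell$ is analytic on $(0,1)$.

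By hypothesis, $R_\ell$ is therefore constant on $(0,1)$. Since $Q_0\le Q_p\le Q_1$, dominated convergence extends this to $[0,1]$. Finally, $Q_1=AQ_0$ gives $R_\ell(1)=AR_\ell(0)$, so the constant is zero. ∎

**Proof of Theorem 5.3.** Rescale so that $1-G_1(y)=\mathrm e^{-y}$. Put $\beta=A-1$, and regard weights and quantiles as functions of $v=1-u$. Then $Q_1=-\log v$ and
$$Q_p=Q_1+\Lambda(p,v^\beta),$$
where $\Lambda(p,z)=-\log w$ and $w>0$ solves $pw+(1-p)zw^A=1$. By the implicit function theorem, $\Lambda$ is holomorphic near $[\min J,1]\times[0,1]$. Also $\Lambda(p,1)=0$.

*Step 1: expansion at $p=1$.* Put $\zeta=(1-p)p^{-A}$, which is a local coordinate at $p=1$. Then $W=pw$ solves $W+\zeta zW^A=1$. Lagrange inversion (see [5] for these generalized binomial series) gives
$$-\log W=\sum_{j\ge1}c_j(\zeta z)^j,\qquad c_j=\frac{(-1)^{j-1}}{Aj}\binom{Aj}{j},\qquad |c_j|\ge\frac1{Aj}.$$
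Subtracting the same identity at $z=1$, we obtain, for $p$ near $1$,
$$R_\ell(p)=R_\ell(1)+\sum_{j\ge1}c_j\,\langle\ell,v^{j\beta}-1\rangle\,\zeta^j . \tag{C.4}$$
If $R_\ell$ is constant on $J$, all these inner products vanish by analytic continuation. Letting $j\to\infty$ gives $\langle\ell,1\rangle=0$. So $\ell$ is orthogonal to all polynomials in $v^\beta$, and $\ell=0$.

*Step 2: an extremal weight.* Define $\psi_n\in\operatorname{span}\{\log v,1,v^\beta,\dots,v^{n\beta}\}$ through the partial fraction expansion of
$$\int_0^1\psi_n(v)\,v^t\,dv=\frac{t}{(t+1)^2}\prod_{j=1}^n\frac{t-j\beta}{t+j\beta+1}.$$
On $\operatorname{Re}t=-1/2$ the right side has modulus $1/|t+1|$, so $\|\psi_n\|=1$ by Plancherel's theorem. Its zeros show that $\psi_n\perp v^{j\beta}$ for $0\le j\le n$. Differentiating at $t=0$ gives
$$\langle\psi_n,Q_1\rangle=d_n:=(-1)^{n+1}\prod_{j=1}^n\frac{j\beta}{j\beta+1},\qquad |d_n|\asymp n^{-1/\beta}.$$
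The double pole has coefficient $1/d_n$, and the residues sum to $1$. Hence
$$\psi_n=\frac{Q_1}{d_n}+1+\sum_{j=1}^ne_j(v^{j\beta}-1), \tag{C.5}$$
where the residue $e_j$ at $t=-1-j\beta$ satisfies
$$|e_j|\le\frac{C(2n\beta+1)^n}{\beta^{n-1}(j-1)!\,(n-j)!}\le C^n .$$

*Step 3: upper bound.* Take $\ell=\pi\psi_n/d_n$. By Bernstein's approximation theorem, there is $\varrho<1$ such that $\Lambda(p,\cdot)$ is within $C\varrho^n$ of a polynomial of degree $n$ on $[0,1]$, uniformly in $p\in J$. So $|R_\ell-\pi|\le C\varrho^nn^{1/\beta}$ on $J$. The choice $n=\lceil C\log(1/\varepsilon)\rceil$ makes $\ell$ feasible, and $\|\ell\|\le Cn^{1/\beta}$.

*Step 4: lower bound.* Let $\ell$ be feasible, with $\varepsilon\le|\pi|/2$. Then $\|\ell\|\ge c$. The function $(R_\ell-\pi)/\|\ell\|$ is holomorphic and bounded by $C$ on a fixed connected neighborhood of $[\min J,1]$. On $J$ it is bounded by $C\varepsilon$.

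By the two-constants theorem, it is bounded by $C\varepsilon^\omega$ on a fixed disc about $1$, for some fixed $\omega>0$. Cauchy's estimates in (C.4) give
$$|R_\ell(1)-\pi|\le C\varepsilon^\omega\|\ell\|,\qquad|\langle\ell,v^{j\beta}-1\rangle|\le C^j\varepsilon^\omega\|\ell\| .$$
Pairing (C.5) with $\ell$ and using $R_\ell(1)=\langle\ell,Q_1\rangle$, we find, for every $n\ge1$,
$$|\pi|\le\big(2|d_n|+C^n\varepsilon^\omega\big)\|\ell\| .$$
Take $n=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that $C^n\le\varepsilon^{-\omega/2}$. Then $\|\ell\|\ge c(\log(1/\varepsilon))^{1/\beta}$. Since $\|\gamma-\ell\|$ and $\|\ell\|$ differ by at most $\|\gamma\|$, the theorem follows. ∎
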